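# Sharp complexity bounds for decoupled first/second-order steps without derivatives or under weaker smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decoupled trust-region method of Gratton, Royer and Vicente brings the gradient norm below $\varepsilon_{\mathrm C}$ and the negative curvature below $\varepsilon_{\mathrm E}$ in $\mathcal O(\max\{\varepsilon_{\mathrm C}^{-2},\varepsilon_{\mathrm E}^{-3}\})$ iterations when the gradient and Hessian are available and Lipschitz continuous. We show that this separation of the tolerances fails when any one of these conditions is relaxed. Our lower bounds use Cauchy steps and eigensteps.

Without derivatives, and with criticality thresholds that are small fixed multiples of the tolerances, the worst case is $\Theta(\max\{\varepsilon_{\mathrm C}^{-26/11}\varepsilon_{\mathrm E}^{6/11},\varepsilon_{\mathrm C}^{4/3}\varepsilon_{\mathrm E}^{-5}\})$. This exceeds the bound announced for that variant, and a small modification restores the announced order. With a Lipschitz gradient and an $\alpha$-Hölder Hessian, the first-order exponent is exactly $(4+2\alpha)/(1+2\alpha)$. With a Lipschitz Hessian alone, every method in a class of deterministic methods whose radii are proportional to the optimality measures needs $\Omega(\varepsilon_{\mathrm C}^{-2}\varepsilon_{\mathrm E}^{-2})$ iterations. At equal tolerances, the best order in this class is $\varepsilon^{-4}$, although either criterion alone costs $\mathcal O(\varepsilon^{-3})$.

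**Mathematics Subject Classification** 65K05 · 90C26 · 90C56 · 90C60

## 1 Introduction

### 1.1 Problem description and motivation

This paper concerns the problem

$$\min_{x\in\mathbb R^n}f(x), \tag{1.1}$$

solved from a starting point $x_0$. For a constant $L\ge1$, we use the following assumptions. The first is in force throughout.

**Assumption 1.1** The function $f$ is of class $C^2$, $f(x_0)-\inf f\le L$, and $\|\nabla^2f(x_0)\|\le L$.

**Assumption 1.2** The gradient of $f$ is $L$-Lipschitz continuous.

**Assumption 1.3** For a given $\alpha\in[0,1]$ and all $x\ne y$, one has $\|\nabla^2f(x)-\nabla^2f(y)\|\le L\|x-y\|^\alpha$.

Given $\varepsilon_{\mathrm C},\varepsilon_{\mathrm E}\in(0,1)$, we count the iterations needed to reach a point $x$ with

$$\sigma^{\mathrm C}(x):=\|\nabla f(x)\|<\varepsilon_{\mathrm C}\quad\text{and}\quad\sigma^{\mathrm E}(x):=[-\lambda_{\min}(\nabla^2f(x))]_+<\varepsilon_{\mathrm E}. \tag{1.2}$$

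Earlier work falls into two groups. The first gives upper bounds. When both derivatives are Lipschitz continuous, the analysis of the classical trust-region method in [3] yields $\mathcal O(\max\{\varepsilon_{\mathrm C}^{-2}\varepsilon_{\mathrm E}^{-1},\varepsilon_{\mathrm E}^{-3}\})$. Its derivative-free counterpart needs $\mathcal O(\varepsilon^{-3})$ iterations at equal tolerances [10,13]. Gratton, Royer and Vicente [12] compute one step for each criterion, in a region proportional to the corresponding measure, and obtain

$$\mathcal O\left(\max\{\varepsilon_{\mathrm C}^{-2},\varepsilon_{\mathrm E}^{-3}\}\right). \tag{1.3}$$

They announce the same order without derivatives, and conjecture that decoupling could also improve nonlinear stepsize control [11]. Curtis, Lubberts and Robinson [8] obtain (1.3) by switching between the two radii. Recent analyses cover general radius updates [17] and Hölder continuous Hessians [18].

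The second group gives lower bounds. The orders $\varepsilon_{\mathrm C}^{-2}$ and $\varepsilon_{\mathrm E}^{-3}$ are attained by classical trust-region methods [3,4]. Sharp first-order bounds are known for unbounded model Hessians [14] and for generalized smoothness [9]. In high dimension, the oracle lower bound of [2] matches the $\mathcal O(\max\{\varepsilon_{\mathrm C}^{-3/2},\varepsilon_{\mathrm E}^{-3}\})$ of cubic regularization [15].

These lower bounds treat one criterion at a time. They do not test the central claim of decoupling, that pursuing one criterion does not raise the cost of the other. The examples below measure this interaction.

### 1.2 Contribution and structure of the paper

Section 2 recalls the method of [12]. We then prove three results. The lower bounds use Cauchy steps and eigensteps, as do the derivative-based experiments in [12].

**Without derivatives (Sect. 3).** Under Assumptions 1.1–1.3 with $\alpha=1$, the method with the criticality step of [12] can need a multiple of

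$$\max\left\{\varepsilon_{\mathrm C}^{-26/11}\varepsilon_{\mathrm E}^{6/11},\ \varepsilon_{\mathrm C}^{4/3}\varepsilon_{\mathrm E}^{-5}\right\} \tag{1.4}$$

iterations. The examples have four variables and use standard interpolation models. A matching upper bound holds when the criticality thresholds are small enough fixed multiples of the tolerances.

The order (1.4) exceeds (1.3) unless $\varepsilon_{\mathrm C}^2$ and $\varepsilon_{\mathrm E}^3$ are comparable, so this criticality step does not deliver the bound of [12, Corollary A.1]. At equal tolerances the cost is $\varepsilon^{-11/3}$, even with exact subproblem solutions. This is worse than the bound for the classical method. We also give a repair.

**With a Hölder continuous Hessian (Sect. 4.1).** Under Assumptions 1.1–1.3, the first-order exponent is exactly $(4+2\alpha)/(1+2\alpha)$. It rises to $4$ as $\alpha$ decreases to $0$, whereas the classical method keeps the exponent $2$. For radii scaled by powers in $[0,1]$ of the measures, we determine exactly when the exponent $2$ survives.

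**Without a Lipschitz bound on the gradient (Sect. 4.2).** Under Assumptions 1.1 and 1.3 with $\alpha=1$, a product term $\varepsilon_{\mathrm C}^{-2}\varepsilon_{\mathrm E}^{-2}$ appears for every deterministic method in the class of Definition 4.1, however it chooses between the two steps. One such method attains our lower bound whenever $\varepsilon_{\mathrm E}\le\varepsilon_{\mathrm C}^{1/2}$.

Section 5 discusses the scope of these results.

### 1.3 Notation

As in [12], $\mathrm C$ and $\mathrm E$ mark first- and second-order quantities. The symbol $*$ stands for either. Norms are Euclidean.

We write $X\lesssim Y$ or $X=\mathcal O(Y)$ if $X$ is at most a constant times $Y$. The constant may depend on $L$, $\alpha$ and the fixed parameters of the algorithm and models, but not on the tolerances or the iteration. A worst case of $\Theta(Y)$ means that the upper bound holds for every $L$, and that it is attained for some $L$ independent of the tolerances.

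We fix smooth functions $\xi,\zeta:\mathbb R\to[0,1]$ such that $\xi=1$ on $[-1,1]$, $\xi=0$ outside $[-2,2]$, $\zeta=0$ on $(-\infty,1/2]$, and $\zeta=1$ on $[1,\infty)$.

## 2 The decoupled trust-region method

### 2.1 Algorithmic framework

Iteration $k$ uses two quadratic models with value $f(x_k)$, gradients $g_k^*$ and Hessians $H_k^*$ at $x_k$. Their *measures* are

$$\chi_k^{\mathrm C}=\|g_k^{\mathrm C}\|,\qquad \chi_k^{\mathrm E}=[-\lambda_{\min}(H_k^{\mathrm E})]_+.$$

> **Algorithm 2.1** (DESTRESS [12]). Fix $0<\delta_0<\delta_{\max}<\infty$, $0<\gamma_1<1\le\gamma_2$ and $\eta\in(0,1)$. For $k=0,1,\dots$:
>
> 1. Build the two models. Stop if both measures vanish.
> 2. For each $*$ with $\chi_k^*>0$, compute a step $s_k^*$ of norm at most $\delta_k^*=\delta_k\chi_k^*$. Let $P_k^*$ be the decrease of its model and $A_k^*=f(x_k)-f(x_k+s_k^*)$.
> 3. Let $P_k$ and $A_k$ be the largest of the computed $P_k^*$ and $A_k^*$.
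> 4. If $A_k\ge\eta P_k$, the iteration is *successful*: take a step attaining $A_k$ and set $\delta_{k+1}=\min\{\gamma_2\delta_k,\delta_{\max}\}$. Otherwise set $x_{k+1}=x_k$ and $\delta_{k+1}=\gamma_1\delta_k$.

Step 4 is equivalent to the test on the minimum of two ratios in [12].

### 2.2 Subproblem solution

For fixed $\tau\in(0,1/2]$, the steps are required to satisfy

$$P_k^{\mathrm C}\ge\tau\chi_k^{\mathrm C}\min\left\{\frac{\chi_k^{\mathrm C}}{\|H_k^{\mathrm C}\|},\delta_k^{\mathrm C}\right\},\qquad P_k^{\mathrm E}\ge\tau\chi_k^{\mathrm E}(\delta_k^{\mathrm E})^2. \tag{2.1}$$

The *Cauchy step* minimizes the first model along $-g_k^{\mathrm C}$ within its region. The *eigenstep* minimizes the second model within its region along the line spanned by a leftmost eigenvector of $H_k^{\mathrm E}$. Both satisfy (2.1) with $\tau=1/2$ [6]. Our upper bounds for Algorithm 2.1 hold for all steps satisfying (2.1).

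### 2.3 Basic results for step acceptance

**Lemma 2.1** *If iteration $k$ is unsuccessful and $P_k^*=P_k$, then $(1-\eta)P_k<P_k^*-A_k^*$.*

*Proof* One has $A_k^*\le A_k<\eta P_k$. □

**Lemma 2.2** *Let $0<d\le\underline\delta\le\delta_0$. Suppose that every unsuccessful iteration $k<N$ has $\delta_k\ge\underline\delta$. Then $\delta_k\ge\gamma_1\underline\delta$ for all $k\le N$. If, moreover, every successful iteration $k<N$ has $A_k\ge d$, then $N\lesssim1/d$.*

*Proof* The first claim follows from Step 4 by induction. The numbers $S$ and $U$ of successful and unsuccessful iterations satisfy $S\le L/d$ and $\gamma_1d\le\delta_N\le\delta_0\gamma_1^U\gamma_2^S$. Taking logarithms gives the second claim. □

Let $D=\max\{1,\delta_{\max}\}$. For $g\in(0,1]$, define

$$\phi_g(u)=-gu\,\xi\!\left(\frac{gu}{2D}\right).$$

This function equals $-gu$ on $[-D,1/g+D]$. It and its first three derivatives are bounded in terms of $D$ only.

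**Lemma 2.3** *Let $x_0=0$, let $e_u$ be a unit vector, and suppose $f(ue_u)=f(0)+\phi_g(u)$. Put $\mathcal R=\{ue_u:0\le u\le1/g\}$. Suppose that, for every $x_k\in\mathcal R$ and $\delta_k\in(0,\delta_{\max}]$, a successful iteration moves along $e_u$ by at most $D$ and has $A_k\le d$. Then at least $1/d$ iterations are needed to leave $\mathcal R$.*

*Proof* Each iteration increases $u$ by at most $d/g$. □

## 3 Worst case complexity without derivatives

In this section Assumptions 1.1–1.3 hold with $\alpha=1$. We write

$$R=\varepsilon_{\mathrm C}^2/\varepsilon_{\mathrm E}^3.$$

The quantity (1.4) equals $R^{-2/11}\varepsilon_{\mathrm C}^{-2}$ when $R\le1$, and $R^{2/3}\varepsilon_{\mathrm E}^{-3}$ when $R\ge1$.

### 3.1 Models

Models built at $x$ with sampling radius $\rho$ are fully linear and fully quadratic, respectively [7]. We use these properties in the form

$$\begin{aligned}\|g^{\mathrm C}-\nabla f(x)\|&\le\kappa\rho,&\qquad \|H^{\mathrm C}\|&\le\kappa,\\ \|g^{\mathrm E}-\nabla f(x)\|&\le\kappa\rho^2,& \|H^{\mathrm E}-\nabla^2f(x)\|&\le\kappa\rho.\end{aligned} \tag{3.1}$$

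In particular, $|\chi^*-\sigma^*(x)|\le\kappa\rho$.

Fix constants $\nu_*\ge1$ and an integer $r\ge1$. The criticality thresholds are $\omega_*=\varepsilon_*/\nu_*$ and $\hat\omega_*=\gamma_1^r\omega_*$. This includes the choice made in [12, Corollary A.1].

> **Algorithm 3.1** (criticality step, [12, Algorithm A.1]). Given $x$ and $\delta$, do the following for each $*$.
>
> 1. Build a model with sampling radius $\rho_0=\delta\omega_*$ and call its measure $\chi_0$. If $\chi_0\ge\omega_*$, return it with $j_*=0$.
> 2. For $j=0,1,\dots$, build a model with sampling radius $\rho_{j+1}=\gamma_1^{j+1}\delta\chi_j$, keeping the previous model if $\chi_j=0$. If its measure satisfies $\chi_{j+1}<\hat\omega_*$ or $\chi_{j+1}>\gamma_1\chi_j$, return it with $j_*=j$.
>
> Then multiply $\delta$ by $\gamma_1^{\min\{j_{\mathrm C},j_{\mathrm E}\}}$.

We read Step 2.c of the printed algorithm as the analogue of its Step 1.c, as the proof of [12, Lemma A.1] does. The printed second test has its indices interchanged. Our examples leave the loop through the first test, so they do not depend on this point. Each loop has at most $r$ passes, and we count only outer iterations.

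### 3.2 An upper bound

A model returned with measure below $\hat\omega_*$ need not be accurate in its own trust region, but its prediction still enters $P_k$. The next lemma bounds the size of a prediction that can cause a rejection.

**Lemma 3.1** *There is a constant $\bar\delta>0$ with the following property. Suppose that $\min\{j_{\mathrm C},j_{\mathrm E}\}=0$ and that iteration $k$ is unsuccessful with $\delta=\delta_k\le\bar\delta$.*

- *If $P_k=P_k^{\mathrm C}$, then $\chi_k^{\mathrm C}\lesssim\delta^2\omega_{\mathrm C}$ and $P_k\lesssim\delta^5\omega_{\mathrm C}^2$.*
- *If $P_k=P_k^{\mathrm E}$, then $\chi_k^{\mathrm E}\lesssim\delta^{3/2}\omega_{\mathrm E}$ and $P_k\lesssim\delta^{13/2}\omega_{\mathrm E}^3$.*

*Proof* Consider a model attaining $P_k$ and omit its superscript. Assume $\kappa\delta\le1/4$. Since $\rho_{j+1}\le\delta(\sigma+\kappa\rho_j)$, induction gives

$$\rho_j\le2\delta\sigma+\kappa\delta^2\omega\qquad(j\ge1).$$

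Inserting $\sigma\le\chi_j+\kappa\rho_j$ shows that the sampling radius and measure of the returned model satisfy

$$\rho\le4\delta\chi+2\kappa\delta^2\omega.$$

This also holds for a model returned in Step 1, where $\rho\le\delta\chi$.

For the first-order model, (3.1) and Taylor's theorem bound $|P-A|$ by a multiple of $\|s\|(\rho+\|s\|)$. By (2.1) and Lemma 2.1,

$$\delta\chi^2\lesssim P_k\lesssim\delta^2\chi(\chi+\delta\omega).$$

For small $\delta$ this forces $\chi\lesssim\delta^2\omega$, and then $P_k\lesssim\delta^5\omega^2$.

For the second-order model, the error is at most a multiple of $\|s\|(\rho+\|s\|)^2$. Hence

$$\delta^2\chi^3\lesssim P_k\lesssim\delta^3\chi(\chi+\delta\omega)^2.$$

It follows that $\chi\lesssim\delta^{1/2}(\chi+\delta\omega)$. For small $\delta$ this forces $\chi\lesssim\delta^{3/2}\omega$, and then $P_k\lesssim\delta^{13/2}\omega^3$. □

**Lemma 3.2** *If $\nu_{\mathrm C},\nu_{\mathrm E}\ge1+\kappa\delta_{\max}$, then (1.2) is reached within a constant multiple of (1.4) iterations.*

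*Proof* Suppose $\sigma^*(x_k)\ge\varepsilon_*$. The corresponding model has $\chi_0\ge\varepsilon_*-\kappa\delta_{\max}\omega_*\ge\omega_*$ and is returned at once. Thus Algorithm 3.1 does not change $\delta_k$ before (1.2) holds. By (2.1), each such iteration has

$$P_k\gtrsim\delta_k\varepsilon_{\mathrm C}^2\quad\text{or}\quad P_k\gtrsim\delta_k^2\varepsilon_{\mathrm E}^3. \tag{3.2}$$

At an unsuccessful iteration with $\delta_k\le\bar\delta$, Lemma 3.1 gives

$$P_k\lesssim\max\{\delta_k^5\varepsilon_{\mathrm C}^2,\ \delta_k^{13/2}\varepsilon_{\mathrm E}^3\}.$$

The first alternative in (3.2) then implies $\delta_k\gtrsim\min\{1,R^{2/11}\}$. The second implies $\delta_k\gtrsim\min\{1,R^{-1/3}\}$.

Put $\beta=\min\{R^{2/11},R^{-1/3}\}$. By Lemma 2.2, $\delta_k\gtrsim\beta$ until (1.2) holds. Every successful iteration therefore has $A_k\gtrsim\min\{\beta\varepsilon_{\mathrm C}^2,\beta^2\varepsilon_{\mathrm E}^3\}$. This minimum is the reciprocal of (1.4), and Lemma 2.2 completes the proof. □

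### 3.3 Matching lower bounds

Let $n=4$ and $x_0=0$, and let $e_1,\dots,e_4$ be the coordinate vectors. The first-order model is the linear interpolant on $\{x,\ x+\rho e_i\}$. The second-order model is the quadratic interpolant on

$$\{x,\ \ x\pm\rho e_i,\ \ x+\tfrac\rho2(e_i+e_j)\ (i<j)\}.$$

Both interpolants are unique and satisfy (3.1) with $\kappa$ an absolute multiple of $L$ [7].

Let $u,v,w$ denote the components of $x$ along the orthonormal vectors

$$e_u=-\tfrac12(1,1,1,1),\qquad e_v=\tfrac12(1,1,-1,-1),\qquad e_w=\tfrac12(1,-1,1,-1).$$

In both examples, $\theta\in(0,1]$ is a constant with $\theta\delta_{\max}\le\gamma_1^r/2$. All measures will be at most $1$, so all sample and trial points lie within distance $D$ of the iterate. The constant $L$ will depend only on $D$.

**Lemma 3.3** *If $R$ is below a positive constant, there is a function on which the method, with Cauchy steps and eigensteps, needs $\Omega(R^{-2/11}\varepsilon_{\mathrm C}^{-2})$ iterations to reach $\|\nabla f\|<\varepsilon_{\mathrm C}$.*

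*Proof* For a constant $\mu\in(0,1/2]$, put

$$\beta=R^{2/11},\qquad g=2\varepsilon_{\mathrm C},\qquad\lambda=\mu\beta^{3/2}\omega_{\mathrm E},\qquad v_0=\delta_{\max}\omega_{\mathrm C}.$$

We will choose $\theta$, then $\mu$, and then require $R$ to be small. Define

$$f(x)=\phi_g(u)-\xi(v/D)\left[\tfrac\lambda2v^2+\theta v^3\zeta(v/v_0)\right].$$

The third derivative of $v^3\zeta(v/v_0)$ is bounded independently of $v_0$, so the assumptions hold. On the segment $\mathcal R$ of Lemma 2.3 the gradient norm is $g$. Fix an iterate in $\mathcal R$ and $\delta\in(0,\delta_{\max}]$.

*The first-order model.* At its sample points $|v|\le v_0/2$, so the cubic term vanishes. Each difference $f(x+\rho_0e_i)-f(x)$ equals $\frac{\rho_0}2(g-\lambda\rho_0/4)$. Hence $g^{\mathrm C}=-(g-\lambda\rho_0/4)e_u$. For small $R$ its norm lies in $[\varepsilon_{\mathrm C},2\varepsilon_{\mathrm C}]$. The model is returned at once, its step points along $e_u$, and

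$$2\delta\varepsilon_{\mathrm C}^2\le A^{\mathrm C}\le4\delta\varepsilon_{\mathrm C}^2. \tag{3.3}$$

*The second-order model.* At the sample points, $v$ takes only the values $0$ and $\pm t$, where $t=\rho/2$. By uniqueness, the model is $-gu$ plus the univariate quadratic interpolant in $v$ at these values. Its leftmost eigenvector is $e_v$, and

$$\chi=\lambda+\theta t\,\zeta(t/v_0),\qquad e_v^\top g^{\mathrm E}=-\tfrac\theta2t^2\zeta(t/v_0). \tag{3.4}$$

For small $R$ one has $\lambda<\hat\omega_{\mathrm E}/2$. Every $\rho\le\delta_{\max}\omega_{\mathrm E}$ then gives $0<\chi<\hat\omega_{\mathrm E}$. Thus exactly two models are built, with

$$t_0=\delta\omega_{\mathrm E}/2,\qquad t_1=\gamma_1\delta\chi_0/2.$$

The eigenstep has length $s=\delta\chi_1$ and satisfies

$$A^{\mathrm E}\le\tfrac\lambda2s^2+\theta s^3. \tag{3.5}$$

*Case $\delta\le\beta$.* Here $\chi_0\le2\beta\omega_{\mathrm E}$. For small $R$, it follows that $\chi_1\le\lambda+\beta^2\omega_{\mathrm E}\le2\lambda$. By (3.3) and (3.5),

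$$A^{\mathrm E}\le10\delta^2\lambda^3\le10\mu^3\delta\beta^{11/2}\varepsilon_{\mathrm E}^3=10\mu^3\delta\varepsilon_{\mathrm C}^2<A^{\mathrm C}.$$

Only the Cauchy step can be taken.

*Case $\delta>\beta$.* One has $v_0\lesssim R^{1/2}\omega_{\mathrm E}$, while $\beta^2=R^{4/11}$. For small $R$, this gives $t_0\ge v_0$ and

$$t_1\ge\gamma_1\theta\delta^2\omega_{\mathrm E}/4\ge v_0. \tag{3.6}$$

By (3.4), $s=\delta(\lambda+\theta t_1)$ and $P^{\mathrm E}\ge\theta t_1^2s/2$. Put $z=\delta^{1/2}\lambda/t_1$, so that $z\le4\mu/(\gamma_1\theta)$ by (3.6). Then (3.5) gives

$$\frac{A^{\mathrm E}}{P^{\mathrm E}}\le\frac{\lambda s}{\theta t_1^2}+\frac{2s^2}{t_1^2}=\frac{z^2}\theta+\delta^{1/2}z+2\left(\delta^{1/2}z+\delta\theta\right)^2.$$

Choose $\theta$ and then $\mu$ so small that the right-hand side is below $\eta$ for all $\delta\in(\beta,\delta_{\max}]$. A successful iteration must then take the Cauchy step. By (3.3) and (3.6), it must also satisfy

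$$4\delta\varepsilon_{\mathrm C}^2\ge\eta P^{\mathrm E}\ge\tfrac12\eta\theta t_1^2\delta\lambda\gtrsim\delta^5\beta^{3/2}\varepsilon_{\mathrm E}^3.$$

Hence $\delta^4\lesssim R\beta^{-3/2}=\beta^4$.

In both cases, a successful iteration moves along $e_u$ and decreases $f$ by $\mathcal O(\beta\varepsilon_{\mathrm C}^2)$. Lemma 2.3 applies. □

The same proof applies if the first-order model is the central-difference quadratic with diagonal Hessian, a model of the kind used in the experiments of [12]. In that case $g^{\mathrm C}=-ge_u$ and $H^{\mathrm C}=-\frac\lambda4I$, so (3.3) still holds.

**Lemma 3.4** *If $R$ is above a constant, there is a function on which the method, with Cauchy steps and eigensteps, needs $\Omega(R^{2/3}\varepsilon_{\mathrm E}^{-3})$ iterations to reach $\sigma^{\mathrm E}<\varepsilon_{\mathrm E}$. The same is true if both subproblems are solved globally.*

*Proof* Put $\beta=R^{-1/3}$ and $\lambda=\varepsilon_{\mathrm E}$, so that $\lambda^3=\beta^3\varepsilon_{\mathrm C}^2$. For a slope $g\in(0,\hat\omega_{\mathrm C}/2)$ chosen below, define

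$$f(x)=\phi_g(u)-\tfrac\lambda2v^2\xi(v/D)+\left(\tfrac\lambda2+2\theta\right)w^2\xi(w/D).$$

This function is quadratic within distance $D$ of $\mathcal R$, with $\sigma^{\mathrm E}=\varepsilon_{\mathrm E}$. Fix an iterate in $\mathcal R$. The second-order model is exact and is returned at once.

The linear interpolant with radius $\rho$ has gradient $-(g+\theta\rho)e_u$. Its measure is below $\hat\omega_{\mathrm C}$ whenever $\rho\le\delta_{\max}\omega_{\mathrm C}$. Exactly two first-order models are therefore built, and the returned measure is

$$\chi=g+\theta\gamma_1\delta(g+\theta\delta\omega_{\mathrm C})\ge\max\{g,\ c\delta^2\varepsilon_{\mathrm C}\},\qquad c=\theta^2\gamma_1/\nu_{\mathrm C}. \tag{3.7}$$

The Cauchy step $\delta\chi e_u$ solves its subproblem globally. It has $P^{\mathrm C}=\delta\chi^2$ and $A^{\mathrm C}=\delta g\chi$.

*Eigensteps.* Let $g=K\beta^2\varepsilon_{\mathrm C}$ for a large constant $K$. This is admissible for large $R$. The eigenstep has $A^{\mathrm E}=\delta^2\lambda^3/2$. If it were taken, the acceptance test would give

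$$\delta\beta^3\varepsilon_{\mathrm C}^2\ge2\eta\chi^2.$$

By (3.7), this requires both $\delta\ge2\eta K^2\beta$ and $\delta\le(2\eta c^2)^{-1/3}\beta$. These are incompatible for large $K$.

A successful iteration therefore takes the Cauchy step, which requires $\chi\le g/\eta$. Then (3.7) gives $\delta\lesssim\beta$, and the decrease is $\mathcal O(\beta^5\varepsilon_{\mathrm C}^2)=\mathcal O(\beta^2\lambda^3)$.

*Global solutions.* Let $g=K\beta\lambda^2$. For large $R$, one has $g\le\lambda$ and $g\le K\beta^{5/2}\varepsilon_{\mathrm C}<\hat\omega_{\mathrm C}/2$. Now

$$A^{\mathrm E}\le g\delta\lambda+\tfrac12\delta^2\lambda^3\le\delta\lambda^3(K\beta+\delta).$$

Success requires $A^{\mathrm C}\ge\eta P^{\mathrm C}$ or $A^{\mathrm E}\ge\eta P^{\mathrm C}$. Since $g^2\le g\lambda=K\beta\lambda^3$, either condition implies

$$\eta^2\chi^2\le\lambda^3(K\beta+\delta). \tag{3.8}$$

With (3.7), this yields $\eta^2c^2\delta^4\le\beta^3(K\beta+\delta)$. If $K^3>2/(\eta c)^2$, it follows that $\delta<K\beta$.

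The step $\delta\lambda e_u$ satisfies the optimality conditions of the second subproblem with multiplier $g/(\delta\lambda)>\lambda$. The shifted Hessian is positive definite, so this step is the unique global solution. Both steps thus point along $e_u$. By (3.8), $\chi\lesssim\lambda$, and the decrease is $\delta g\max\{\chi,\lambda\}\lesssim\beta^2\lambda^3$.

Lemma 2.3 completes the proof for both choices of steps. □

**Theorem 3.1** *Under Assumptions 1.1–1.3 with $\alpha=1$, consider Algorithm 2.1 with models built by Algorithm 3.1 and satisfying (3.1).*

*(i) For any fixed algorithmic parameters, any fixed $\nu_*\ge1$ and all tolerances, there is a function of four variables on which the number of iterations needed to reach (1.2) is at least a constant multiple of (1.4). This holds with the interpolation models above, Cauchy steps and eigensteps.*

*(ii) If $\nu_{\mathrm C},\nu_{\mathrm E}\ge1+\kappa\delta_{\max}$, a constant multiple of (1.4) iterations always suffices.*

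*Proof* Part (ii) is Lemma 3.2. Lemmas 3.3 and 3.4 give (i) unless $R$ lies between two positive constants. In that case (1.4) is of order $\varepsilon_{\mathrm C}^{-2}$. Take $f=\phi_g(u)$ with $g=\varepsilon_{\mathrm C}$. Both models are exact on $\mathcal R$, and Lemma 2.3 applies with $d=\delta_{\max}\varepsilon_{\mathrm C}^2$. □

The proof of [12, Corollary A.1] argues that the model belonging to a violated criterion is accurate. It then uses a lower bound on $\delta_k$ that needs *both* models to be accurate. If accuracy of both is assumed outright, that bound is valid. Theorem 3.1 shows that the criticality step does not supply it. The following change does restore (1.3).

**Corollary 3.1** *In the setting of Theorem 3.1(ii), omit the step $s_k^*$ and its prediction whenever $\chi_k^*<\hat\omega_*$. Then (1.3) holds, with a constant depending on $r$.*

*Proof* The step belonging to a violated criterion is never omitted, so (3.2) remains valid. Every retained step has $\chi_k^*\ge\gamma_1^r\omega_*$. The bounds on $\chi_k^*$ in Lemma 3.1 then give $\delta_k\gtrsim1$ at unsuccessful iterations. Apply Lemma 2.2. □

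## 4 Worst case complexity under weaker smoothness

From now on derivatives are available, and both models are the second-order Taylor expansion of $f$. Thus $\chi_k^*=\sigma^*(x_k)$.

### 4.1 Hölder continuous Hessians

Let Assumptions 1.1–1.3 hold. To cover the radii of nonlinear stepsize control [11], we use in Algorithm 2.1

$$\delta_k^{\mathrm C}=\delta_k(\chi_k^{\mathrm C})^a,\qquad\delta_k^{\mathrm E}=\delta_k(\chi_k^{\mathrm E})^b,\qquad a,b\in[0,1]. \tag{4.1}$$

The method of [12] has $a=b=1$, while $a=b=0$ gives a single radius. Define

$$p=\frac{(1+a)(2+\alpha)}{1+\alpha+\alpha b}.$$

**Lemma 4.1** *At an unsuccessful iteration, either $\delta_k^{\mathrm C}\gtrsim\chi_k^{\mathrm C}>0$, or*

$$0<\chi_k^{\mathrm E}\lesssim(\delta_k^{\mathrm E})^\alpha\quad\text{and}\quad P_k\lesssim(\delta_k^{\mathrm E})^{2+\alpha}. \tag{4.2}$$

*If also $\chi_k^{\mathrm C}\ge\varepsilon_{\mathrm C}$, then $y_k:=\delta_k\varepsilon_{\mathrm C}^{1+a}\gtrsim\varepsilon_{\mathrm C}^{\max\{2,p\}}$.*

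*Proof* The model errors at the two steps are at most $L(\delta_k^{\mathrm C})^2$ and $L(\delta_k^{\mathrm E})^{2+\alpha}$. Lemma 2.1 and (2.1) give the first alternative if $P_k=P_k^{\mathrm C}$, and the second if $P_k=P_k^{\mathrm E}$.

Let $\chi_k^{\mathrm C}\ge\varepsilon_{\mathrm C}$. The first alternative gives $\delta_k\gtrsim\varepsilon_{\mathrm C}^{1-a}$, so $y_k\gtrsim\varepsilon_{\mathrm C}^2$.

In the second alternative we may assume $y_k\le\varepsilon_{\mathrm C}^2$. Then $y_k\lesssim P_k^{\mathrm C}\lesssim(\delta_k^{\mathrm E})^{2+\alpha}$. By (4.1) and (4.2),

$$y_k\varepsilon_{\mathrm C}^{-1-a}=\delta_k\gtrsim(\delta_k^{\mathrm E})^{1-\alpha b}\gtrsim y_k^{(1-\alpha b)/(2+\alpha)}.$$

Solving for $y_k$ gives $y_k\gtrsim\varepsilon_{\mathrm C}^p$. □

**Lemma 4.2** *For $t\in(0,1)$, let $g=t^{(2+\alpha)/p}$ and*

$$f(u,v)=\phi_g(u)+t^{2+\alpha}\cos(v/t).$$

*Assumptions 1.1–1.3 hold with $L$ independent of $t$. From the origin, the method with Cauchy steps and eigensteps needs at least $\frac\eta2t^{-2-\alpha}$ iterations to leave $\mathcal R$. On this segment, $\sigma^{\mathrm C}=g$ and $\sigma^{\mathrm E}=t^\alpha$.*

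*Proof* The Hölder condition follows from $t^\alpha\min\{2,h/t\}\le2h^\alpha$ for $h>0$. The other assumptions are immediate.

On $\mathcal R$, put $z=\delta_kt^{\alpha b-1}$. Since $g^{1+a}=t^{1+\alpha+\alpha b}$,

$$A^{\mathrm C}=t^{2+\alpha}z,\qquad A^{\mathrm E}=t^{2+\alpha}(1-\cos z),\qquad P^{\mathrm E}=\tfrac12t^{2+\alpha}z^2.$$

As $1-\cos z<z$, only the Cauchy step can be taken. Success requires $z\le2/\eta$. Lemma 2.3 applies with $d=2t^{2+\alpha}/\eta$. □

**Theorem 4.1** *Let Assumptions 1.1–1.3 hold, and use Taylor models and the radii (4.1).*

*(i) The condition $\|\nabla f\|<\varepsilon_{\mathrm C}$ is reached in $\mathcal O(\varepsilon_{\mathrm C}^{-\max\{2,p\}})$ iterations. With Cauchy steps and eigensteps, $\frac\eta2\varepsilon_{\mathrm C}^{-p}$ iterations can be necessary. For these steps, the bound $\mathcal O(\varepsilon_{\mathrm C}^{-2})$ therefore holds if and only if $p\le2$.*

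*(ii) If $a=b=1$ and $\alpha>0$, the worst case for reaching (1.2) with these steps is*

$$\Theta\left(\max\left\{\varepsilon_{\mathrm C}^{-(4+2\alpha)/(1+2\alpha)},\ \varepsilon_{\mathrm E}^{-(2+\alpha)/\alpha}\right\}\right).$$

*Proof* (i) While $\chi_k^{\mathrm C}\ge\varepsilon_{\mathrm C}$, a successful iteration has $A_k\gtrsim\min\{\varepsilon_{\mathrm C}^2,y_k\}$. Lemmas 4.1 and 2.2 give the upper bound. Lemma 4.2 with $g=\varepsilon_{\mathrm C}$ gives the lower bound.

(ii) Let $t=\min\{\varepsilon_{\mathrm C}^{2/(1+2\alpha)},\varepsilon_{\mathrm E}^{1/\alpha}\}$. The function in Lemma 4.2 violates (1.2) on $\mathcal R$, which proves the lower bound.

For the upper bound, consider an unsuccessful iteration. If $\chi_k^{\mathrm C}\ge\varepsilon_{\mathrm C}$, Lemma 4.1 gives $\delta_k\gtrsim\varepsilon_{\mathrm C}^{p-2}\ge t^{1-\alpha}$. If $\chi_k^{\mathrm E}\ge\varepsilon_{\mathrm E}$, its two alternatives give $\delta_k\gtrsim1$ or $\delta_k\gtrsim\varepsilon_{\mathrm E}^{(1-\alpha)/\alpha}\ge t^{1-\alpha}$.

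Hence $\delta_k\gtrsim t^{1-\alpha}$ until (1.2) holds. Successful iterations then have

$$A_k\gtrsim\min\{\delta_k\varepsilon_{\mathrm C}^2,\delta_k^2\varepsilon_{\mathrm E}^3\}\gtrsim t^{2+\alpha},$$

and Lemma 2.2 applies. □

For $\alpha=1$, part (ii) shows that [12, Theorem 3.1] is sharp for every pair of tolerances. For $\alpha<1$, the curvature exponent is the usual one for Hölder continuous Hessians [5], and the loss falls on the first-order term.

Since $p\to2+2a$ as $\alpha\to0$, the only radii (4.1) that preserve the exponent $2$ on every Hölder class are those with $a=0$.

### 4.2 No Lipschitz bound on the gradient

We now drop Assumption 1.2 and take $\alpha=1$. These conditions suffice for cubic regularization [15]. The next lower bound does not depend on a shared acceptance test.

**Definition 4.1** A *switching method* is a deterministic method of the following form. At iteration $k$ it uses the tolerances, the derivatives at the iterates so far, and all function values already observed to select a factor $\delta_k>0$ and a type $*$ with $\sigma^*(x_k)>0$. It tries the corresponding Cauchy step or eigenstep for the radius $\delta_k\sigma^*(x_k)$, and accepts or rejects it.

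We require constants $0<\delta_-\le\delta_+$, independent of $f$ and the tolerances, with the following property. As long as every trial step achieves exactly its predicted decrease, the steps are accepted and $\delta_k\in[\delta_-,\delta_+]$.

The rule of [8], run with Cauchy steps and eigensteps, is an example. Our construction starts with a chain of near-saddles, as in [3], and ends with the classical zigzag of steepest descent [1]. It links them by letting a transverse curvature grow along the chain.

**Lemma 4.3** *For every switching method and all sufficiently small $\varepsilon_{\mathrm E}$, there is a function of three variables on which reaching (1.2) takes at least*

$$\max\left\{\varepsilon_{\mathrm E}^{-3},\ \tfrac12\delta_-\varepsilon_{\mathrm C}^{-2}\varepsilon_{\mathrm E}^{-2}\right\} \tag{4.3}$$

*iterations. It satisfies Assumptions 1.1 and 1.3 with $\alpha=1$ and with $L$ depending only on $\delta_\pm$. The same holds for Algorithm 2.1 with Cauchy steps and eigensteps.*

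*Proof* Let $N$ be the ceiling of (4.3), and take $D=\max\{1,\delta_+\}$ in the definition of $\phi_g$. Put

$$g=\varepsilon_{\mathrm C},\qquad h=\delta_-\varepsilon_{\mathrm E}^{-2},\qquad\mu=\tfrac12\min\{1,\delta_-\}\,\varepsilon_{\mathrm E}^2(1+\delta_+)^{-N}.$$

Assume that $\varepsilon_{\mathrm E}$ is small enough for $h\ge\max\{2,2/\delta_-\}$.

Set $\lambda_j=\varepsilon_{\mathrm E}$ for $0\le j\le\lceil\varepsilon_{\mathrm E}^{-3}\rceil$. Continue with $\lambda_{j+1}=\min\{1,2\lambda_j\}$ up to the first index $m$ with $\lambda_m=1$. Then $\sum_{j\le m}\lambda_j^3\le6$.

*Choice of the chain.* Start at the origin with $v_0=c_0=0$. In stage $j\le m$, the iterates have the form $(u,v,w)=(0,v,0)$. Define

$$q_j(v)=c_j-\mu(v-v_j)-\tfrac12\lambda_j(v-v_j)^2.$$

Supply the method with the value $q_j(v)$, the gradient $(0,q_j'(v),0)$, and the Hessian $\operatorname{diag}(0,-\lambda_j,h\zeta(v/h))$. Both types of step then increase $v$.

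A Cauchy step multiplies $|q_j'|$ by at most $1+\delta_+$. By the choice of $\mu$, during the first $N$ iterations the iterates of stage $j$ satisfy

$$0\le v-v_j\le\delta_-\lambda_j/2. \tag{4.4}$$

When the method selects an eigenstep, let $v_{j+1}$ be its endpoint, put $c_{j+1}=q_j(v_{j+1})$, and begin stage $j+1$. All predictions are exact, and

$$\ell_j:=v_{j+1}-v_j\in[\delta_-\lambda_j,\ 2\delta_+\lambda_j].$$

If $N$ iterations elapse before stage $m+1$, complete the chain with $\ell_j=\delta_+\lambda_j$. Finally, let $q_{m+1}$ be the constant $c_{m+1}$. Note that $v_{m+1}\ge h$.

*The function.* On $[v_j,v_{j+1}]$, set

$$\psi(v)=q_j(v)+\zeta\!\left(\frac{v-v_j}{\ell_j}\right)\big(q_{j+1}(v)-q_j(v)\big).$$

Extend $\psi$ by $q_0(v)\zeta(v+1)$ for $v\le0$ and by $c_{m+1}$ for $v\ge v_{m+1}$. The result is smooth.

On $[v_j,v_{j+1}]$, the $i$th derivative of $q_{j+1}-q_j$ is $\mathcal O(\lambda_j^{3-i})$ for $i=0,1,2$, and its third derivative vanishes. Hence $|\psi'''|\lesssim1$. Also $|\psi|\lesssim1+\sum_j\lambda_j^3\lesssim1$. Define

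$$f(u,v,w)=\psi(v)+\tfrac h2w^2\zeta(v/h)\xi(w/h)+\zeta\!\left(\frac{v-v_m}{\ell_m}\right)\big(\phi_g(u)+\phi_g(w)\big).$$

The middle term is nonnegative and vanishes near the origin. It has the form $h^3S(v/h,w/h)$ for a fixed function $S$ with bounded third derivatives. The last term and its first three derivatives are bounded, since $\ell_m\ge\delta_-$. The assumptions therefore hold. By (4.4), $f$ agrees with all data supplied in stages $0,\dots,m$.

*The iteration count.* These stages violate (1.2), and completing them takes more than $\varepsilon_{\mathrm E}^{-3}$ iterations. If they last through iteration $N$, we are done.

Otherwise the method arrives at $(0,v_{m+1},0)$. For $v=v_{m+1}$, $0\le u\le1/g+1$ and $|w|\le1$, one has

$$\nabla f=(-g,\ 0,\ hw-g),\qquad\nabla^2f=\operatorname{diag}(0,0,h).$$

Only Cauchy steps are available. When $\nabla f=(-g,0,\pm g)$, the Cauchy step is $-(2/h)\nabla f$, because $2/h\le\delta_-$. Its prediction is exact. It increases $u$ by $2g/h$, moves $w$ between $0$ and $2g/h$, and reverses the last gradient component. The gradient norm therefore remains $\sqrt2g$ for at least $h/(2g^2)$ iterations. This proves (4.3).

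For Algorithm 2.1, apply the construction to the method that takes an eigenstep whenever possible, with $\delta_k=\min\{\gamma_2^k\delta_0,\delta_{\max}\}$. In stages $j\le m$, both predictions are exact and the eigenstep is strictly better, since $\mu<\lambda_j$. Algorithm 2.1 thus produces the same iterates. □

For the upper bound, consider the following *gradient-first* method. It selects the Cauchy step if $\|\nabla f\|\ge\varepsilon_{\mathrm C}$ and the eigenstep otherwise. At each new point it starts with the factor $\delta_0$, and multiplies it by $\gamma_1$ until the actual decrease is at least $\eta$ times the prediction. This is a switching method. We bound the Hessian by the distance travelled, an idea going back to Powell [16].

**Lemma 4.4** *Under Assumptions 1.1 and 1.3 with $\alpha=1$, the gradient-first method reaches (1.2) in*

$$\mathcal O\left(\varepsilon_{\mathrm C}^{-3}+\varepsilon_{\mathrm C}^{-2}\varepsilon_{\mathrm E}^{-2}+\varepsilon_{\mathrm E}^{-3}\right)$$

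*iterations. With Cauchy steps only, it meets the first condition in $\mathcal O(\varepsilon_{\mathrm C}^{-3})$ iterations. With eigensteps only, it meets the second in $\mathcal O(\varepsilon_{\mathrm E}^{-3})$ iterations.*

*Proof* The model error at a step $s$ is at most $L\|s\|^3/6$.

An eigenstep predicts at least $\sigma^{\mathrm E}\|s\|^2/2$, so it can be rejected only if its factor is $\gtrsim1$. After $\mathcal O(1)$ rejections, the method accepts a step with $\|s\|\gtrsim\varepsilon_{\mathrm E}$ and decrease $\gtrsim\varepsilon_{\mathrm E}^2\|s\|$. Eigensteps therefore account for $\mathcal O(\varepsilon_{\mathrm E}^{-3})$ iterations and a total distance $\mathcal O(\varepsilon_{\mathrm E}^{-2})$.

A Cauchy step at gradient norm $G\ge\varepsilon_{\mathrm C}$ predicts at least $G\|s\|/2$. Accepted Cauchy steps thus cover a total distance $\mathcal O(\varepsilon_{\mathrm C}^{-1})$. Consequently, at every iterate,

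$$\|\nabla^2f\|\lesssim M:=\varepsilon_{\mathrm C}^{-1}+\varepsilon_{\mathrm E}^{-2}.$$

A rejected Cauchy step has $\|s\|\gtrsim\sqrt G$, and the next trial is at least $\gamma_1$ times as long. An accepted one therefore has

$$\|s\|\gtrsim\min\{G/M,\ G,\ \sqrt G\}\ge\varepsilon_{\mathrm C}/M.$$

There are $\mathcal O(M\varepsilon_{\mathrm C}^{-2})$ such steps.

At each point the number of rejected Cauchy steps is $\mathcal O(1+[\log G]_+)$. If there is a rejection, the ensuing decrease is $\gtrsim G^{3/2}$. The logarithmic terms hence sum to $\mathcal O(1)$.

This proves the first claim. The other two follow by omitting one type of step. For Cauchy steps alone, one takes $M=\varepsilon_{\mathrm C}^{-1}$. □

**Theorem 4.2** *Consider functions satisfying Assumptions 1.1 and 1.3 with $\alpha=1$.*

*(i) For sufficiently small $\varepsilon_{\mathrm E}\le\varepsilon_{\mathrm C}^{1/2}$, the best worst-case order of a switching method is*

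$$\max\{\varepsilon_{\mathrm C}^{-2}\varepsilon_{\mathrm E}^{-2},\ \varepsilon_{\mathrm E}^{-3}\}.$$

*(ii) Let $p_{\mathrm C},p_{\mathrm E}\ge3$. Some switching method has complexity $\mathcal O(\max\{\varepsilon_{\mathrm C}^{-p_{\mathrm C}},\varepsilon_{\mathrm E}^{-p_{\mathrm E}}\})$ for every $L$ if and only if*

$$\frac1{p_{\mathrm C}}+\frac1{p_{\mathrm E}}\le\frac12.$$

*Proof* Part (i) combines Lemmas 4.3 and 4.4.

For necessity in (ii), take $\varepsilon_*=T^{-1/p_*}$ in (4.3) and let $T\to\infty$. For sufficiency, put $T=\max\{\varepsilon_{\mathrm C}^{-p_{\mathrm C}},\varepsilon_{\mathrm E}^{-p_{\mathrm E}}\}$. Each term in Lemma 4.4 is then at most $T$. □

## 5 Discussion

Two mechanisms limit decoupling. In Theorems 3.1 and 4.1, an inaccurate prediction of one order holds down the parameter shared by both radii. The loss in the derivative-free case comes from the acceptance test, and Corollary 3.1 removes it. Theorem 4.1 also limits the extension to nonlinear stepsize control suggested in [12]: within the family (4.1), any positive power of the gradient norm loses the first-order rate on some Hölder class.

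In Theorem 4.2, every prediction is exact. The eigensteps carry the iterates far enough for the Hessian to become large, and the Cauchy steps pay for it. Neither separate parameters nor a different choice between the steps avoids this within Definition 4.1. In particular, keeping the curvature exponent $3$ raises the first-order exponent in the joint bound to at least $6$.

Our lower bounds concern the stated methods rather than all algorithms with access to the same information. As is usual for worst-case examples, the functions depend on the tolerances and the arithmetic is exact. Among the slowdowns found here, only that of Lemma 3.4 has been proved for global subproblem solutions. The exact first-order exponent of the derivative-free method with such solutions remains open.
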